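\documentclass{llncs}

\usepackage{amsmath,amssymb,booktabs}
\usepackage[boxed]{algorithm}
\usepackage{algorithmic}

\newcommand{\len}{\mathrm{len}}

\title{Short Proofs for Cake Eating with Piecewise Constant and Piecewise Uniform Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Aziz and Ye showed that their Controlled Cake Eating Algorithm (CCEA) is polynomial-time, robust envy-free and non-wasteful for piecewise constant valuations. For piecewise uniform valuations with free disposal, they showed that CCEA and their Market Equilibrium Algorithm (MEA) have these properties and are also Pareto optimal and group strategyproof. We give short proofs of both theorems from one condition, known in random assignment as ordinal fairness. A sum-of-squares identity shows that the assignments satisfying it are the solutions of a single convex quadratic program. Robust envy-freeness and group strategyproofness then take one chain of inequalities each. No theorem about random assignments, parametric flows or market equilibria is assumed.
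\end{abstract}

\section{Introduction}

Cake cutting asks how to share a heterogeneous divisible good among agents who value its parts differently~\cite{BrTa96}. One would like the division to be fair and efficient, easy to compute, and safe from misreporting. Chen et al.~\cite{CLPP13} met all these goals for piecewise uniform valuations. Aziz and Ye~\cite{AzYe13} extended their mechanism to piecewise constant valuations in two ways, called \emph{CCEA (Controlled Cake Eating Algorithm)} and \emph{MEA (Market Equilibrium Algorithm)}. They also strengthened its guarantees, from envy-freeness to robust envy-freeness and from strategyproofness to group strategyproofness.

The proofs in~\cite{AzYe13} have many components. Fairness and running time come from flow algorithms for random assignment~\cite{KaSe06,AtSe11}. Group strategyproofness is proved by induction over bottleneck sets, with three lemmas in the inductive step. A second induction constructs market prices to carry the result over to MEA. We ask: \emph{how much of this is needed?}

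Our answer is that one property of the final allocation suffices. Each interval should go only to those interested agents who hold the least cake of at least that quality. We use it to reprove the two main theorems on CCEA, which are Theorems~1 and~3 of~\cite{AzYe13}. As in that paper, cake that nobody reports as desirable is discarded.

\begin{theorem}[Aziz and Ye]\label{th:constant}
If valuations are piecewise constant, then some discrete, polynomial-time algorithm is robust envy-free and non-wasteful. CCEA is such an algorithm.
\end{theorem}

\begin{theorem}[Aziz and Ye]\label{th:uniform}
If true and reported valuations are piecewise uniform, then CCEA and MEA are discrete, polynomial-time, robust envy-free, Pareto optimal and group strategyproof.
\end{theorem}

Both algorithms leave some ties open. We obtain polynomial time by giving a new implementation, Algorithm~\ref{alg:qp}, and we prove the other properties for every deterministic way of breaking ties. Table~\ref{tab:summary} compares the arguments. The bare existence claim in Theorem~\ref{th:constant} has an even shorter proof, given in Remark~\ref{rem:split}.

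\begin{table}[t]
\centering
\small
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Step & Aziz and Ye & This paper\\
\midrule
Polynomial time & repeated parametric flows & one quadratic program\\
Robust envy-freeness & reduction to \cite{KaSe06,AtSe11} & inequality \eqref{eq:ef}\\
Group strategyproofness & induction with three lemmas & inequality \eqref{eq:gsp} and a sum\\
MEA equals CCEA & prices built by induction & one transfer of cake\\
\bottomrule
\end{tabular}
\medskip
\caption{The steps of the two proofs. The last two rows concern piecewise uniform valuations.}
\label{tab:summary}
\end{table}

We do not revisit the other results of~\cite{AzYe13}. These concern MEA on general piecewise constant valuations, serial dictatorship, endowments, impossibilities, and the operation count of the flow implementation. Proofs are in the appendix.

\section{Preliminaries}

\subsection{Cake cutting setting}

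The cake is $[0,1]$ and the agents are $N=\{1,\dots,n\}$. A \emph{piece} $X$ is a finite union of intervals, and $\len(X)$ is its length. We ignore finite sets of points throughout. Agent $i$ has a density $v_i\ge0$ and values $X$ at $V_i(X)=\int_X v_i$. He \emph{desires} the set $D_i$ on which $v_i>0$. An \emph{allocation} is a list of disjoint pieces $X_1,\dots,X_n$.

\subsection{Preference functions}

A density is \emph{piecewise constant} if it is a step function, and \emph{piecewise uniform} if, in addition, it takes at most one positive value. In the latter case agent $i$ ranks pieces $X$ by $\len(X\cap D_i)$. A density $w$ is \emph{ordinally equivalent} to $v_i$ if it is positive exactly on $D_i$ and orders the points of the cake as $v_i$ does, ties included.

\subsection{Properties of allocations and algorithms}

An allocation is \emph{non-wasteful} if each point of $\bigcup_i D_i$ goes to an agent who desires it. It is \emph{robust envy-free} if $\int_{X_i}w\ge\int_{X_k}w$ for all agents $i,k$ and all $w$ ordinally equivalent to $v_i$. It is \emph{Pareto optimal} if no allocation makes someone better off and nobody worse off.

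An algorithm is \emph{discrete} if it is deterministic and makes finitely many cuts. It is \emph{group strategyproof} if no joint misreport by a coalition makes one member better off and no member worse off. Running time is measured in the binary length of the breakpoints and density values, which for this purpose are rational.

\subsection{The free disposal assumption}

Cut the cake at all reported breakpoints and discard the intervals that nobody desires. Call the others $J_1,\dots,J_m$. Let $v_{ij}$ be the value of $v_i$ on $J_j$, and let $E=\{(i,j):v_{ij}>0\}$. An \emph{assignment} is a point of the nonempty polytope
\[
P=\Bigl\{x\in\mathbb{R}_{\ge0}^{E}:\ \sum_i x_{ij}=\len(J_j)\text{ for all }j\Bigr\},
\]
where coordinates outside $E$ are read as zero. An allocation \emph{realizes} $x$ if each $X_i$ consists of length $x_{ij}$ from each $J_j$. Such an allocation is non-wasteful, and one can be formed from at most $nm$ subintervals.

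\subsection{Two general tools}

We use the following standard results.
\begin{itemize}
\item \emph{Minimax}~\cite{Sion58}. Let $P$ be a nonempty polytope and let $f$ be continuous on $P\times P$, convex in its first argument and concave in its second. Then $\min_x\max_y f(x,y)=\max_y\min_x f(x,y)$.
\item \emph{Convex quadratic programming}~\cite{KTK80}. If a convex quadratic function with rational coefficients attains a minimum subject to given rational linear inequalities, then an exact rational minimizer can be found in deterministic polynomial time.
\end{itemize}

\section{A detour to ordinal fairness}

For $(i,j)\in E$ put
\[
U_{ij}(x)=\sum_{h:\,v_{ih}\ge v_{ij}}x_{ih}.
\]
This is the length of the part of $i$'s share that he finds at least as good as $J_j$. Following Hashimoto et al.~\cite{HHK14} and Heo and Y{\i}lmaz~\cite{HeYi15}, we call $x\in P$ \emph{ordinally fair} if
\begin{equation}\label{eq:fair}
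x_{ij}>0\ \text{ and }\ v_{kj}>0\quad\Longrightarrow\quad U_{ij}(x)\le U_{kj}(x).
\end{equation}
We use the same term for any allocation that realizes $x$.

Algorithm~\ref{alg:qp} minimizes the total violation of~\eqref{eq:fair}. The key observation is that its objective is convex.

\begin{algorithm}[h]
\caption{An ordinally fair allocation for piecewise constant valuations.}
\label{alg:qp}
\begin{algorithmic}[1]
\STATE Find an optimal solution $(x,t)$ of
\begin{align*}
\min\quad&\sum_{(i,j)\in E}x_{ij}\,U_{ij}(x)-\sum_{j=1}^m \len(J_j)\,t_j\\
\text{s.t.}\quad&x\in P,\quad t\in\mathbb{R}^m,\quad t_j\le U_{ij}(x)\ \text{ for all }(i,j)\in E.
\end{align*}
\STATE Cut each $J_j$ into consecutive parts of lengths $x_{1j},\dots,x_{nj}$ and give the $i$th part to agent $i$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:qp}
For piecewise constant valuations, ordinally fair assignments exist, and Algorithm~\ref{alg:qp} finds one in polynomial time. Any two of them give each agent the same length of cake at each of his density values.
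\end{proposition}

\begin{proposition}\label{prop:ef}
For piecewise constant valuations, every ordinally fair allocation is robust envy-free.
\end{proposition}

For piecewise uniform valuations we have $U_{ij}(x)=\len(X_i)$. Condition~\eqref{eq:fair} then says that each point goes to an agent with a shortest share among those who desire it. This is enough to rule out manipulation. If no misreporting agent loses, then the agents who do not lose can obtain useful cake only from one another, so none of them can gain.

\begin{proposition}\label{prop:gsp}
Let $X$ and $X'$ be ordinally fair allocations for piecewise uniform profiles $v$ and $v'$ respectively. If $V_i(X_i')\ge V_i(X_i)$ whenever $v_i'\ne v_i$, then $V_i(X_i')\le V_i(X_i)$ for every $i\in N$.
\end{proposition}

These three propositions already give an algorithm with all the properties in Theorems~\ref{th:constant} and~\ref{th:uniform}. The next two sections check that it implements the algorithms named there.

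\section{CCEA --- Controlled Cake Eating Algorithm}

Without endowments, CCEA is the extended probabilistic serial algorithm~\cite{BoMo01,KaSe06}, run on $J_1,\dots,J_m$ with no limit on an agent's consumption. It works as follows.

At any moment, let $T_i$ be the set of remaining intervals that agent $i$ desires and on which his density is highest. From time $0$, he eats at unit speed for as long as $T_i$ is nonempty. What he eats is recorded as a \emph{pending amount}, to be delivered from $T_i$. A nonempty set $S$ of eating agents is a \emph{bottleneck} if their pending amounts add up to the length of $T(S)=\bigcup_{i\in S}T_i$. As soon as a bottleneck appears it is \emph{served}: $T(S)$ is divided in any way that delivers to each $i\in S$ his pending amount from $T_i$, and $T(S)$ is removed. The process ends when no interval remains.

\begin{proposition}\label{prop:ccea}
For piecewise constant valuations, the assignments that CCEA can return are exactly the ordinally fair ones.
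\end{proposition}

\begin{example}
In the running example of~\cite{AzYe13}, agent 1 has density $10$ on $[0,0.1]$ and $2$ on $[0.5,1]$, and agent 2 has density $3$ on $[0.3,1]$. Both densities vanish elsewhere, so only $[0.5,1]$ is contested. If agent 1 gets length $s$ of it, then~\eqref{eq:fair} forces $0.1+s=0.2+(0.5-s)$. Thus $s=0.3$, as found there by running CCEA.
\end{example}

\begin{remark}\label{rem:split}
The first sentence of Theorem~\ref{th:constant} needs no optimization. Split each $J_j$ equally among the agents who desire it. This takes $O(nm)$ operations and is non-wasteful. On each interval that $i$ desires he gets at least as much as anyone else. Any density ordinally equivalent to $v_i$ is constant on each of these intervals and zero elsewhere, so the allocation is robust envy-free.

This rule cannot give Theorem~\ref{th:uniform}. Suppose that agent 1 receives the half $A$ when two agents both report the constant density $1$. If he really desires only $A$, then telling the truth costs him half of it.
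\end{remark}

\section{MEA --- Market Equilibrium Algorithm}

MEA divides $J_1,\dots,J_m$ so as to maximize $\sum_i\log V_i(X_i)$, where agents who desire nothing are left out of the sum.

\begin{proposition}\label{prop:mea}
For piecewise uniform valuations, the assignments that MEA can return are exactly the ordinally fair ones.
\end{proposition}

On this domain Algorithm~\ref{alg:qp} therefore solves the program of MEA exactly, and the market algorithm of Devanur et al.~\cite{DPSV08} is not needed.

\section{Extensions}

The proofs also cover the \emph{variable claims} of~\cite{AzYe13}. Let $c_1,\dots,c_n$ be publicly known positive rationals. In CCEA agent $i$ now eats at speed $c_i$, and MEA maximizes $\sum_i c_i\log V_i(X_i)$. Robust envy-freeness becomes $\int_{X_i}w\ge(c_i/c_k)\int_{X_k}w$.

Replace $U_{ij}$ by $U_{ij}/c_i$ throughout. The $i$th bracket in~\eqref{eq:sos} is then divided by $c_i$. Each length in \eqref{eq:ef}--\eqref{eq:gsp}, and in the proof of Proposition~\ref{prop:mea}, is divided by the claim of the agent who holds it. Nothing else changes, so both theorems hold with claims.

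\section{Related work and discussion}

Ordinal fairness is due to Hashimoto et al.~\cite{HHK14}, who used it to characterize the probabilistic serial rule. Heo and Y{\i}lmaz~\cite{HeYi15} extended the characterization to preferences with ties. Propositions~\ref{prop:ef} and~\ref{prop:ccea} are thus cake versions of known facts. Bogomolnaia~\cite{Bogo15} described the same rule as the leximin optimum of the cumulative shares, and Shende~\cite{Shen20} computes a generalization of it by a sequence of linear programs.

Turning a monotone complementarity condition into a convex quadratic program is a classical technique~\cite{CPS92}. What we add is identity~\eqref{eq:sos}, which shows that ordinal fairness is such a condition. It gives existence, uniqueness up to indifference, and computation together. We know of no earlier use of it for this purpose. The rule in Remark~\ref{rem:split} is not new: for dichotomous preferences it is the ``egalitarian per object'' benchmark of Ortega~\cite{Orte17}. The manipulation in that remark adapts an example from~\cite{AzYe13}.

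Group strategyproofness of egalitarian rules goes back to Bogomolnaia and Moulin~\cite{BoMo04}, whose argument Aziz and Ye adapt. Kurokawa et al.~\cite{KPS18} prove it for the leximin rule in a more general axiomatic model of dichotomous preferences. The argument closest in style to ours is that of Halpern et al.~\cite{HPPS20}, for indivisible goods and coalitions in which all members must gain. They choose a poorest manipulator, form reachability sets in the graphs of the two allocations, and count the goods held by those sets. Our proof also ends by counting what one set of agents holds. Taking that set to be all agents who do not lose removes the need for an extremal agent, paths, the leximin order or induction.

\section{Conclusion}

Both theorems follow from condition~\eqref{eq:fair}. The eating process is needed only to identify the resulting rule with CCEA. It would be interesting to know which constrained versions of the serial rule can also be computed by one convex quadratic program.

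\appendix

\section*{Proof of Theorem~\ref{th:constant}}

\begin{proof}
By Propositions~\ref{prop:qp} and~\ref{prop:ccea}, Algorithm~\ref{alg:qp} is a discrete, polynomial-time implementation of CCEA. Every outcome of CCEA realizes an ordinally fair point of $P$. It is therefore non-wasteful and, by Proposition~\ref{prop:ef}, robust envy-free. \qed
\end{proof}

\section*{Proof of Theorem~\ref{th:uniform}}

\begin{proof}
By Propositions~\ref{prop:ccea} and~\ref{prop:mea}, the two algorithms have the same outcomes, so Theorem~\ref{th:constant} applies to both. Proposition~\ref{prop:gsp} gives group strategyproofness. For an outcome $X$ and any allocation $Z$, non-wastefulness gives
\[
\sum_i\len(Z_i\cap D_i)\le\len\Bigl(\bigcup_i D_i\Bigr)=\sum_i\len(X_i\cap D_i).
\]
Hence $X$ is Pareto optimal. \qed
\end{proof}

\section*{Proof of Proposition~\ref{prop:qp}}

\begin{proof}
Consider the bilinear form $B(x,y)=\sum_{(i,j)\in E}U_{ij}(x)\,y_{ij}$ on $\mathbb{R}^E$. Of the two inequalities $v_{ih}\ge v_{ij}$ and $v_{ij}\ge v_{ih}$, both hold in case of a tie and exactly one holds otherwise. Hence
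\begin{equation}\label{eq:sos}
2B(z,z)=\sum_{i\in N}\Biggl[\Bigl(\sum_j z_{ij}\Bigr)^2+\sum_{a}\Bigl(\sum_{j:\,v_{ij}=a}z_{ij}\Bigr)^2\Biggr],
\end{equation}
where $a$ runs over the positive values of $v_i$. So $z\mapsto B(z,z)$ is convex.

Put $f(x,y)=B(x,x)-B(x,y)$. A point $y$ minimizes $B(x,\cdot)$ over $P$ exactly when it gives each $J_j$ only to agents $i$ for whom $U_{ij}(x)$ is least. Thus $x\in P$ is ordinally fair if and only if $f(x,y)\le0$ for all $y\in P$.

\emph{Existence.} The function $f$ is convex in $x$ and affine in $y$, so
\[
\min_{x\in P}\max_{y\in P}f(x,y)=\max_{y\in P}\min_{x\in P}f(x,y)\le\max_{y\in P}f(y,y)=0.
\]

\emph{Uniqueness.} If $x$ and $y$ are ordinally fair, then $B(x-y,x-y)=f(x,y)+f(y,x)\le0$. So every square in~\eqref{eq:sos} vanishes at $z=x-y$, which is the claim.

\emph{Computation.} The objective of Algorithm~\ref{alg:qp} is convex by~\eqref{eq:sos}. On the feasible region it equals $\sum_{(i,j)\in E}x_{ij}(U_{ij}(x)-t_j)$, a sum of nonnegative terms. It is zero when $x$ is ordinally fair and $t_j=\min_{i:(i,j)\in E}U_{ij}(x)$, so the optimal value is zero. At any optimum, therefore, $x_{ij}>0$ implies $U_{ij}(x)=t_j\le U_{kj}(x)$ for all $(k,j)\in E$. This is~\eqref{eq:fair}. The program has $O(nm)$ variables and constraints, so it is solved exactly in polynomial time. \qed
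\end{proof}

\section*{Proof of Proposition~\ref{prop:ef}}

\begin{proof}
Let $X$ realize an ordinally fair $x$. Fix agents $i,k$, a density $w$ ordinally equivalent to $v_i$, and $s>0$. The set $L_s$ on which $w\ge s$ is a union of intervals $J_j$ desired by $i$. With each of them it contains all intervals on which $v_i$ is at least as high.

Suppose that $k$ receives part of $L_s$. Among the intervals $J_j\subseteq L_s$ with $x_{kj}>0$, choose one with $v_{kj}$ least. Then
\begin{equation}\label{eq:ef}
\len(X_k\cap L_s)\le U_{kj}(x)\le U_{ij}(x)\le\len(X_i\cap L_s),
\end{equation}
where the middle inequality is~\eqref{eq:fair}. The inequality between the outer terms also holds if $k$ receives none of $L_s$. Integrating it over $s>0$ gives $\int_{X_k}w\le\int_{X_i}w$. \qed
\end{proof}

\section*{Proof of Proposition~\ref{prop:gsp}}

\begin{proof}
We have $X_i\subseteq D_i$, the pieces $X_i$ cover $\bigcup_iD_i$, and by~\eqref{eq:fair}
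\begin{equation}\label{eq:short}
\len(X_i\cap D_k)>0\quad\Longrightarrow\quad\len(X_i)\le\len(X_k).
\end{equation}
The same holds for $X'$ and the sets $D_i'$ desired under $v'$.

Let $Y_i=X_i'\cap D_i$ be the useful part of $i$'s new piece, and let
\[
G=\{i\in N:\len(Y_i)\ge\len(X_i)\}
\]
be the set of agents who do not lose. By hypothesis, every $k\notin G$ reports truthfully, so $D_k'=D_k$ and $Y_k=X_k'$.

Suppose that $\len(Y_i\cap X_k)>0$ for some $i\in G$ and $k\notin G$. This overlap lies in $X_k\cap D_i$ and also in $X_i'\cap D_k'$. Applying~\eqref{eq:short} once to $X$ and once to $X'$ gives
\begin{equation}\label{eq:gsp}
\len(X_k)\le\len(X_i)\le\len(Y_i)\le\len(X_i')\le\len(X_k')=\len(Y_k),
\end{equation}
which contradicts $k\notin G$.

Thus the disjoint pieces $Y_i$ with $i\in G$ all lie in $\bigcup_{k\in G}X_k$, and so
\[
\sum_{i\in G}\len(Y_i)\le\sum_{i\in G}\len(X_i).
\]
By the definition of $G$, this forces $\len(Y_i)=\len(X_i)$ for all $i\in G$. Hence no agent gains. \qed
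\end{proof}

\section*{Proof of Proposition~\ref{prop:ccea}}

\begin{proof}
Time advances only while there is no bottleneck, so the pending amounts of any set $R$ total at most the length of $T(R)$. Serving $S$ preserves this condition, as one sees by applying it to $R\cup S$. The required divisions therefore exist by the supply--demand form of Hall's theorem. Also, an agent with a positive pending amount cannot lose all of $T_i$ without being served. So whatever he eats is delivered at the density value at which he ate it.

Fix a run with outcome $x$. Suppose that $J_j$ is removed at time $t$ and $x_{ij}>0$. Then $i$ is served at time $t$, and afterwards no interval that he likes at least as much as $J_j$ remains. Hence $U_{ij}(x)\le t$. An agent $k$ who desires $J_j$ spends all of $[0,t)$ eating cake at least as good, so $U_{kj}(x)\ge t$. This proves~\eqref{eq:fair}.

Conversely, let $y$ be ordinally fair. We show that the bottlenecks of the same run can be served according to $y$. Suppose this has been done for those before $S$, and let $i\in S$. An agent is served at most once at each density value. So the pending amount of $i$ is his total under $x$ at the value of $T_i$, and $y$ gives him no previously removed cake of that value. By Proposition~\ref{prop:qp}, $y$ therefore gives him exactly his pending amount from $T_i$. These amounts exhaust $T(S)$, as required. \qed
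\end{proof}

\section*{Proof of Proposition~\ref{prop:mea}}

\begin{proof}
An optimum exists by compactness, applied to the product of the utilities. It gives positive utility to each agent who desires something, since the equal split of Remark~\ref{rem:split} does. It lies in $P$, because handing wasted cake to an agent who desires it raises the objective. On $P$ the objective is $\sum_i\log\len(X_i)$ plus a constant.

If $x_{ij}>0$ and $v_{kj}>0$, then moving cake in $J_j$ from $i$ to $k$ changes the objective at rate $1/\len(X_k)-1/\len(X_i)$. At an optimum this rate is at most zero, which is~\eqref{eq:fair}. So every optimum is ordinally fair. By Proposition~\ref{prop:qp}, all ordinally fair assignments give the same utilities, so all of them are optimal. \qed
\end{proof}

\end{document}
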